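# Why Randomly Pruned Networks Train Like Dense Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly masked networks are known to be expressive, but expressiveness does not determine what they learn. We prove that they learn the same features and predictions as dense networks. Consider a deep network of width $n$ with smooth activations, in which each neuron keeps $k$ connections on average. After any fixed number of training steps in the feature learning regime, it lies within $O(1/k+1/\sqrt n)$ of the infinitely wide dense network. This holds for all $1\le k\le n$, for Erdős–Rényi masks and all regular masks, and for SGD, Adam and smoothed dense-to-sparse schemes. We prove a matching worst-case lower bound. Density $n^{-1/2}$ is the threshold above which random pruning is as harmless as changing the random seed. With $M$ weights per layer, random masks attain the error $M^{-1/3}$, which no data-independent mask improves, whereas dense networks attain only $M^{-1/4}$. For clipped backpropagation, we also obtain bounds that depend on the total learning rate but not on the number of steps, the sample size or the input dimension.

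## 1 Introduction

Sparse training promises the accuracy of a large network at the cost of a small one. The cheapest way to obtain a sparse network is to draw its mask at random before training, and experiments have repeatedly found this baseline hard to beat (Su et al., 2020; Frankle et al., 2021). Random masks become more competitive as networks grow (Liu et al., 2022). A wide random network can even outperform a dense one with equally many weights (Golubeva et al., 2021).

Gadhikar et al. (2023) approached these findings through expressiveness. They showed that a network with an Erdős–Rényi (ER) mask of density $p$ can represent a given target once it is wider by a factor $1/\log(1/(1-p))$, up to logarithms. They concluded, with experimental support, that methods which prune a dense network during training can start from a random mask instead. This conclusion concerns training, while their theorems assert only that suitable weights exist. The central question therefore remains: does a randomly pruned network learn what the dense network learns, and down to which density?

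We answer this question for deep networks in the feature learning regime over bounded training horizons. The number $k$ of connections per neuron controls the bias of the trained network, which is $O(1/k)$. The width $n$ controls its variance, which is $O(1/n)$ however sparse the mask is. A dense network already has random fluctuations of order $n^{-1/2}$, so about $\sqrt n$ connections per neuron suffice to match it.

**Contributions**

1. We prove that sparse and dense training agree up to $O(1/k+1/\sqrt n)$. The result includes smooth schemes that prune during training, so it establishes the dense-to-sparse principle of Gadhikar et al. (2023) for this class.
2. We prove that this rate is optimal in the worst case. This identifies the critical density $n^{-1/2}$ and shows that random pruning improves the error exponent at a fixed number of weights from $1/4$ to $1/3$.
3. For ER masks and clipped backpropagation, we obtain the same rate for arbitrarily many steps of bounded total length and for data of any dimension.
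4. We extend the equivalence, without a rate, to ReLU networks trained with Adam, under a nondegeneracy condition on the dense network.

### 1.1 Related Work

Limit theorems for deep pruned networks have concentrated on initialization and the kernel regime, in which features do not move (Yang & Wang, 2023; Muça Cirone et al., 2024; Pham et al., 2026). Feature learning under random pruning has been analyzed for two-layer networks on a specific data model (Yang et al., 2023). Dey et al. (2024) derived the scaling that we use from order-of-magnitude considerations, and observed that hyperparameters then transfer across sparsity levels. To our knowledge, it has not been proved that deep sparse and dense networks share their feature learning dynamics.

For dense networks, these dynamics are described by Tensor Programs (Yang & Hu, 2021; Littwin & Yang, 2023). Finite-width effects have been studied by physics methods (Bordelon & Pehlevan, 2023) and rigorously (Chaintron et al., 2026; Altrock & Dereich, 2026). We claim no novelty for the dense limit. Universality theorems for iterative algorithms are typically formulated for matrix entries of order $n^{-1/2}$ (Chen & Lam, 2021; Golikov & Yang, 2022; Han, 2025). Hachem (2024) gives asymptotic results for approximate message passing with sparse matrices. Masked training poses an additional difficulty, since its weight updates do not have low rank.

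We borrow two ideas from this literature: bounding the moments of all derivatives of an iteration (Chen & Lam, 2021; Golikov & Yang, 2022), and backpropagating through the whole computation (Golikov & Yang, 2022). We also use Lindeberg's replacement method (Chatterjee, 2006). That method compares matrices with the same entrywise variances, so it cannot by itself compare a fixed sparse mask with a dense one. Our main new tool, an exchange of the neighborhoods of two neurons, makes this comparison possible.

## 2 Training Dynamics of Random Networks

We first compare sparse and dense training for a general class of algorithms and show that the resulting rate is optimal. We then turn to long training runs and ReLU activations.

**Background and Notation.** We call a function *smooth* if it is infinitely differentiable and it and each of its derivatives grow at most polynomially. We write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$ and denote entrywise products by $\odot$. The constants $C,c>0$ may change from line to line but never depend on $n$, $k$ or the mask.

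A network with $L\ge2$ hidden layers of width $n$ computes
$$h^{(1)}=Ux,\qquad x^{(l)}=\phi(h^{(l)}),\qquad h^{(l)}=W^{(l)}x^{(l-1)},\qquad f(x)=\tfrac1nV^\top x^{(L)}.$$
Its backward pass is
$$g^{(L)}=V,\qquad \delta^{(l)}=\phi'(h^{(l)})\odot g^{(l)},\qquad g^{(l-1)}=W^{(l)\top}\delta^{(l)}.$$
For a loss $\ell$, let $\chi=\partial_f\ell(f(x),y)$. The *gradient* $G_{t,ij}$ of $W^{(l)}_{ij}$ at step $t$ is the batch average of $\chi\delta^{(l)}_ix^{(l-1)}_j$, which is $n$ times the derivative of the loss. For $U_{ij}$ and $V_i$ we average $\chi\delta_i^{(1)}x_j$ and $\chi x_i^{(L)}$, respectively. The batches are fixed in advance.

**Masks.** We prune the matrices $W^{(l)}$ and keep the $O(n)$ outer weights $U,V$ dense. A *mask of degree* $k\in[1,n]$ has independent entries $m_{ij}\sim\mathrm{Ber}(p_{ij})$, where in each layer all row and column sums of $(p_{ij})$ equal $k$.

The choice $p_{ij}=p=k/n$ gives the mask $\mathrm{ER}(p)$, and $k=n$ gives the dense network. Taking $p_{ij}\in\{0,1\}$ gives every deterministic $k$-regular mask, including block-diagonal and expander patterns.

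**Training Schemes.** Let the seeds $\xi_{ij}$ be iid symmetric variables with finite moments of all orders, independent of the mask. A *scheme* sets
$$W_{t,ij}=\frac{m_{ij}}{\sqrt k}\,w_t\big(k^{-1/2},\xi_{ij},G_{0,ij},\dots,G_{t-1,ij}\big).\tag{1}$$
The functions $w_t$ are smooth, do not depend on $n$ or $k$, and satisfy $w_t(-a,-\xi,G)=-w_t(a,\xi,G)$. Each outer weight is a fixed smooth function of its own independent standard Gaussian seed and its own past gradients. Examples include the following.

- *SGD:* $w_t=\xi-a\sum_{s<t}\eta_sG_s$. For $k=n$, this is the maximal update parametrization of Yang & Hu (2021). Momentum, weight decay and Adam (with $\epsilon>0$ under the square root) also fit (1).
- *Soft thresholding:* $w_t=\mathrm{th}_t(\omega_t)$, where $\omega_0=\xi$ and $\omega_{t+1}=\omega_t-a\eta_t\mathrm{th}_t'(\omega_t)G_t$. Here $\mathrm{th}_t$ is odd, smooth and zero on an interval around the origin.
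- *Magnitude pruning with rewinding:* after step $t_0$, set $w_t=\Gamma(w_{t_0})\,(\xi-a\sum_{t_0\le s<t}\eta_sG_s)$. The gate $\Gamma$ is even, smooth and zero near the origin. This can be iterated.

The last two schemes produce exact zeros. They are dense-to-sparse for $k=n$ and sparse-to-sparse for $k<n$.

### 2.1 Equivalence of Sparse and Dense Training

**Theorem 2.1** (Sparse training follows dense training). *Fix the depth, the input dimension, the batch size, a number of steps $T$, smooth $\phi$ and $\ell$, and a scheme. Let all data lie in a fixed bounded set. As $n\to\infty$, the output of the dense network at step $t\le T$ converges to a deterministic value $f_t^\infty(x)$. For all $1\le k\le n$ and every mask of degree $k$,*
$$|\mathbb Ef_t(x)-f_t^\infty(x)|\le\frac Ck,\qquad \operatorname{Var}f_t(x)\le\frac Cn.$$
*The same bounds hold, relative to their dense limits, for:*

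- *feature statistics $\frac1n\sum_i\Phi\big(h^{(l)}_{t_1,i}(x_1),\dots,h^{(l)}_{t_r,i}(x_r)\big)$ with $\Phi$ smooth;*
- *weight statistics $\frac1{nk}\sum_{ij}m_{ij}\Phi(\sqrt k\,W^{(l)}_{t,ij})$ with $\Phi$ smooth and even.*

*Proof Outline:* We place the sparse and the dense network side by side and gradually exchange the neighborhoods of two neurons. The resulting change is controlled by the same comparison one step further along a path. Each step costs $O(1/k)$. The recursion ends because a training run propagates information over a bounded distance. Details are in Appendices A.1–A.3.

For ER masks, we can also compare the fluctuations. Fix inputs $x_1,\dots,x_r$ and set $X=\sqrt n\,\big(f_t(x_i)-f^\infty_t(x_i)\big)_{i\le r}$. In the dense network, $X$ has bounded second moments and describes the variation between random seeds.

**Theorem 2.2** (Random pruning acts like a change of seed). *In the setting of Theorem 2.1, let $H:\mathbb R^r\to\mathbb R$ be smooth with bounded derivatives of orders zero to four. For $1/n\le p\le1$,*
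$$\big|\mathbb EH(X^{\mathrm{ER}(p)})-\mathbb EH(X^{\mathrm{dense}})\big|\le\frac{C}{p\sqrt n}.$$

The proof is in Appendix A.3.

**Lower Bound.** Two elementary problems show that these rates cannot be improved. Let $L=2$, $\lambda\in\{1,\sqrt2\}$ and $\phi(t)=\sin\lambda t$. Use the loss $\frac12(f-y)^2$ and the single scalar sample $(x,y)=(1/\lambda,1)$. Let $U_0$ and $\xi$ be standard Gaussian and $V_0=0$. Take one SGD step of size $\eta=2/(1-e^{-2\lambda^2\bar Q})$, where $\bar Q=(1-e^{-2})/2$. The infinitely wide network then fits the sample exactly: $f_1^\infty(x)=1$.

**Theorem 2.3** (Lower bound for all masks). *Let $k\ge1$ and initialize $W_{ij}=\sqrt{b_{ij}}\,\xi_{ij}$. Here $b$ is any nonnegative random matrix that is independent of $U_0$ and $\xi$ and has at most $nk$ nonzero entries in expectation. On at least one of the two problems,*
$$\|f_1(x)-f_1^\infty(x)\|_2\ge c\Big(\frac1k+\frac1{\sqrt n}\Big).$$
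*If $b=m/k$ for a mask of degree $k$, then $|\mathbb Ef_1(x)-f_1^\infty(x)|\ge c/k$ for $\lambda=1$.*

See Appendix A.4 for the proof. The last statement shows that $|X^{\mathrm{ER}(p)}|\to\infty$ in probability on this problem if $p\sqrt n\to0$. Hence the threshold in Theorem 2.2 is sharp.

**Corollary 2.4** (Optimal use of a weight budget). *Allow $M=nk$ weights per hidden matrix in expectation. An ER network with $n\asymp M^{2/3}$ and $p\asymp M^{-1/3}$ satisfies $\|f_t(x)-f^\infty_t(x)\|_2\le CM^{-1/3}$. On the worse of the two problems above, every width and mask have error at least $cM^{-1/3}$, and the dense network has error at least $cM^{-1/4}$.*

*Proof.* Minimize $n/M+n^{-1/2}$ in Theorems 2.1 and 2.3. The dense network has $n=\sqrt M$. ∎

**Theoretical Insights.** The representation theorem of Gadhikar et al. (2023) widens a network by about $1/p$ for small $p$. Reproducing a training run requires no widening as long as $p\gg n^{-1/2}$. This threshold decreases with the width, in line with the observations of Liu et al. (2022).

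All masks of degree $k$ obey the same bounds, so their wiring is irrelevant to leading order. The proof also shows that the expected losses of sparse and dense training differ by $O(1/k)$, uniformly over bounded learning rates. This supports the hyperparameter transfer found by Dey et al. (2024).

Corollary 2.4 measures the distance to the infinitely wide predictor. A smaller distance need not mean a smaller loss in general, although it does on the two problems above.

### 2.2 Long Training Runs and ReLU Networks

The constant in Theorem 2.1 depends on the number of steps and the size of the data. We remove this dependence when the backward signals are clipped, that is, when $\delta^{(l)}=\phi'(h^{(l)})\odot\operatorname{clip}(g^{(l)})$. The function $\operatorname{clip}$ may equal the identity on any fixed interval.

**Theorem 2.5** (Arbitrarily many steps). *Let $\phi$, $\operatorname{clip}$ and $\partial_f\ell(\cdot,y)$ be bounded along with each of their derivatives, uniformly in $y$. Let $\xi$ be bounded and let all inputs have Euclidean norm at most one. Fix any $U_0$ and any $V_0\in[-1,1]^n$. Run SGD with clipped backpropagation and step sizes $\eta_t\ge0$ with $\sum_t\eta_t\le\tau$. If $k=pn\ge\max(1,\log n)$, then for every step $t$ and input $x$,*
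$$\big|\mathbb Ef_t^{\mathrm{ER}(p)}(x)-\mathbb Ef_t^{\mathrm{dense}}(x)\big|\le\frac Ck,$$
*and both outputs have variance at most $C/n$. The constant depends only on $L$, $\tau$ and the stated bounds.*

The assumptions hold for tanh networks with the logistic loss. The number of steps, the batch sizes and the input dimension may grow arbitrarily with $n$.

*Proof Outline:* We collect the derivatives of each vector with respect to all edges in one matrix. A suitable norm on these matrices is stable under entrywise products and under multiplication by the weights. Gronwall's inequality then bounds the total influence of the edges (Appendix A.5).

Finally, we consider ReLUs with optimizers whose updates are bounded, such as Adam or SGD with entrywise gradient clipping.

**Theorem 2.6** (ReLU networks). *Fix the depth, the data, $T$ and a smooth loss. Let $\phi$ be the ReLU and let $\xi$ be bounded. Let $w_t=\xi-aQ_t(G_0,\dots,G_{t-1})$ with $Q_t$ bounded and continuous. Let the outer weights move from their Gaussian initial values by bounded continuous functions of their gradients. Assume that every pre-activation in the dense training run satisfies*
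$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\mathbb P\big(|h^{(l)}_{t,1}(x)|\le\epsilon\big)=0.$$
*Then, as $n\to\infty$, $f_t(x)$ converges in probability to the same deterministic limit along every sequence of masks of degree $k\ge\log n$, including the dense one.*

The condition says that dense training does not accumulate neurons at the kink of the ReLU. The proof is in Appendix A.6.

## 3 Conclusions

Over bounded horizons, random pruning preserves what a deep network learns up to an error of order $1/k+1/\sqrt n$, and no data-independent mask does better in the worst case. Smooth dense-to-sparse schemes can therefore start from any density $p\gg n^{-1/2}$ without changing even the leading fluctuations of their predictions.

Our constants can grow quickly with the depth and the horizon. The results do not cover hard top-$k$ pruning or rewiring outside the initial mask. Unbounded horizons and a rate for ReLUs remain open.

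## A Appendix

### A.1 Message Passing Programs

Fix a finite set of *types* and a graph without loops on this set. A *system* is a finite set $\mathcal V$ of nodes, each with a type. Its *edges* are all unordered pairs $e=uv$ of nodes with adjacent types.

Each edge carries a strength $a_e\in[-1,1]$ and a seed $\xi_e$ distributed as in Section 2. Each node carries a standard Gaussian vector $z_u^0$. All these variables are independent. A *program* computes, for $s=1,\dots,S$,
$$z_u^s=\psi^s\Big(z_u^{s-1},\ \sum_v a_{uv}\Psi^s_{uv}\Big),\qquad \Psi^s_{uv}=\Psi^s\big(a_{uv},\xi_{uv},z_u^{s-1},z_v^{s-1}\big).\tag{2}$$
The functions $\psi^s$ and $\Psi^s$ are smooth and vector valued. They may depend on the type of $u$ and on the types of $(u,v)$, respectively.

A *law* specifies the distributions of the strengths. For $\kappa\le1$, it is *$\kappa$-regular* if:

- every $a_e$ is symmetric and satisfies $a_e^2\le\kappa$;
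- for every node $u$ and every adjacent type, the sum of $\mathbb Ea_{uv}^2$ over the nodes $v$ of that type equals one.

**Proposition A.1.** *For every program there are a constant $C$ and vectors $\mu_j$, one per type, such that under every $\kappa$-regular law on every system,*
$$|\mathbb Ez_u^S-\mu_{\mathrm{type}(u)}|\le C\kappa,\qquad \operatorname{Var}F\le C|\mathcal V|.$$
*Here $F$ is the sum of one coordinate of $z_u^S$ over all nodes of one type.*

The proof needs estimates that survive when a few strengths are fixed. Put $\beta_e=|\mathbb Ea_e|+\mathbb Ea_e^2$. Let $\mathcal P(R)$ be the class of laws with $\sum_v\beta_{uv}\le R$ for all $u$. Regular laws belong to $\mathcal P(R)$ when $R$ is the number of types. Write $\mathbb E^{e\to t}$ for the expectation with $a_e$ fixed at $t\in[-1,1]$. Fixing one strength maps $\mathcal P(R)$ into $\mathcal P(R+2)$.

Let $\partial_e=\partial/\partial a_e$. For a list $\alpha$ of edges, repetitions allowed, let $\partial^\alpha$ be the corresponding mixed derivative. On a fixed system, all functions below and their derivatives are bounded by polynomials in the seeds, so we may differentiate under expectations. The identity $ag(a)=ag(0)+a^2\int_0^1g'(\theta a)\,d\theta$, applied to $g(t)=\mathbb E^{e\to t}Y$, gives
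$$|\mathbb E[a_eY]|\le\beta_e\max_{j\in\{0,1\}}\ \sup_{|t|\le1}\big|\mathbb E^{e\to t}\partial_e^jY\big|.\tag{3}$$

Call a family of functions of the strengths and seeds *tame* if, for all $q,r,R$,
$$\|\partial^\alpha Y\|_q\le C(q,r,R).$$
The bound must be uniform over systems, members $Y$, lists $\alpha$ of length at most $r$, and laws in $\mathcal P(R)$. Strengths and seeds are tame. So are derivatives of bounded order of tame functions. By the chain rule and Hölder's inequality, a smooth function of boundedly many tame functions is tame.

**Lemma A.2** (Moments). *If the family $(Y_{uv})$ is tame, so is $\sum_va_{uv}Y_{uv}$. Consequently, all $z_u^s$ are tame.*

*Proof.* The derivative $\partial^\alpha$ of the sum equals $\sum_va_{uv}\partial^\alpha Y_{uv}$ plus at most $|\alpha|$ tame terms. Expand an even power $q$ of the first expression. A summand that involves the distinct edges $e_1,\dots,e_j$ has the form $a_{e_1}\cdots a_{e_j}Y'$ with $Y'$ tame. Applying (3) once for each of these edges bounds its expectation by $C\beta_{e_1}\cdots\beta_{e_j}$. Each set of edges occurs at most $q^q$ times, so the total is at most $C\sum_{j\le q}R^j$. The second claim follows from (2) by induction. ∎

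The next lemma says that a distant edge has little influence in expectation.

**Lemma A.3** (Locality). *Let $\mathcal G$ be a set of at most $r$ edges. Let $\alpha$ be a list of at most $r$ edges from $\mathcal G$ that contains $e^*$. Suppose that both endpoints of $e^*$ have distance at least $s$ from $u$ in $\mathcal G$, possibly infinite. Suppose that the law lies in $\mathcal P(R)$ and has $\beta_e\le\kappa$ for all $e\notin\mathcal G$. Then, for $Y$ in a tame family,*
$$|\mathbb E[Y\,\partial^\alpha z_u^s]|\le C\kappa,$$
*where $C$ depends only on the program, the family, $r$ and $R$.*

*Proof.* We use induction on $s$, simultaneously for all tame families and all $r,R$. For $s=0$ the derivative vanishes. For $s\ge1$, the node $u$ is not an endpoint of $e^*$. Hence
$$\partial_{e^*}z_u^s=K_u\,\partial_{e^*}z_u^{s-1}+\sum_va_{uv}K_{uv}\,\partial_{e^*}z_v^{s-1},$$
where the matrices $K_u,K_{uv}$ are tame by Lemma A.2. Apply the remaining derivatives and multiply by $Y$. This gives boundedly many terms of two kinds:

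1. $Y'\partial^{\alpha'}z_w^{s-1}$, where $w=u$ or $uw\in\mathcal G$;
2. $\sum_{v:\,uv\notin\mathcal G}a_{uv}Y'_v\,\partial^{\alpha'}z_v^{s-1}$.

In both, $\alpha'$ is a sublist of $\alpha$ containing $e^*$, and $Y',Y'_v$ are tame. A derivative can hit the factor $a_{uv}$ only if $uv\in\mathcal G$, so such terms are of the first kind.

In the first kind, $w$ has distance at least $s-1$ from $e^*$, and the induction hypothesis applies.

In the second kind, apply (3) to the edge $uv$. At most $2r$ nodes $v$ are incident to $\mathcal G$, and each contributes at most $C\beta_{uv}\le C\kappa$. Every other $v$ is a leaf of $\mathcal G\cup\{uv\}$, so its distance from $e^*$ in this graph exceeds $s$. Apply the induction hypothesis to the enlarged graph and the law with $a_{uv}$ fixed. Together with the product rule, it gives
$$\big|\mathbb E^{uv\to t}\,\partial_{uv}^j\big(Y'_v\,\partial^{\alpha'}z_v^{s-1}\big)\big|\le C\kappa\qquad(j=0,1).$$
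These nodes contribute at most $C\kappa\sum_v\beta_{uv}\le CR\kappa$ in total. ∎

**Lemma A.4** (Influence). *For $F$ as in Proposition A.1, the derivatives $\partial_eF$ and $\nabla_{z_u^0}F$ are tame.*

*Proof.* Let $\lambda_u^s$ be the gradient of $F$ with respect to $z_u^s$, where $F$ is viewed as a function of the states in round $s$. The vectors $\lambda_u^S$ are constant. With $\gamma_u^s=(\partial_2\psi^s)^\top\lambda_u^s$, the chain rule gives
$$\lambda_u^{s-1}=(\partial_1\psi^s)^\top\lambda_u^s+\sum_va_{uv}\big[(\partial_3\Psi^s_{uv})^\top\gamma_u^s+(\partial_4\Psi^s_{vu})^\top\gamma_v^s\big],$$
$$\partial_{uv}F=\sum_s\big[\gamma_u^s\cdot(\Psi^s_{uv}+a_{uv}\partial_1\Psi^s_{uv})+\gamma_v^s\cdot(\Psi^s_{vu}+a_{uv}\partial_1\Psi^s_{vu})\big].$$
Here $\partial_1,\dots,\partial_4$ refer to the arguments in (2). Lemma A.2 and downward induction on $s$ prove the claim. ∎

### A.2 Exchanging Neighborhoods: Proof of Proposition A.1

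**The mean.** Fix a coordinate of $z^S$ and suppress it in the notation. For a path $\pi=(v_0,\dots,v_r)$ of distinct nodes, define
$$D_\pi=\partial^2_{v_0v_1}\cdots\partial^2_{v_{r-1}v_r}z^S_{v_0}.$$
Let $\Delta_r$ be the supremum of $|\mathbb ED_\pi-\mathbb ED_{\pi'}|$ over all systems, all $\kappa$-regular laws, and all pairs of paths with $r$ edges that agree except for their last nodes, which have the same type.

For $r=S+1$, the last edge of the path has distance $S$ from $v_0$. Lemma A.3 therefore gives $\Delta_{S+1}\le C\kappa$. We claim that
$$\Delta_r\le C\Delta_{r+1}+C\kappa\qquad(0\le r\le S).\tag{4}$$

Let $v\ne v'$ be the last nodes of $\pi$ and $\pi'$, and let $P$ be the law. Obtain $P'$ by exchanging the distributions of $a_{vw}$ and $a_{v'w}$ for every $w$. Relabeling the two nodes shows that $\mathbb E_PD_{\pi'}=\mathbb E_{P'}D_\pi$.

For $\theta\in[0,1]$, let $P_\theta$ be the law with independent marginals $(1-\theta)P_e+\theta P'_e$. It is again $\kappa$-regular. With $g_e(t)=\mathbb E_\theta^{e\to t}D_\pi$, we have
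$$\frac d{d\theta}\mathbb E_\theta D_\pi=\sum_e\int g_e\,d(P'_e-P_e).$$
Only edges at $v$ or $v'$ contribute.

By tameness, the first four derivatives of $g_e$ are bounded by $C$. For a symmetric distribution on $[-\sqrt\kappa,\sqrt\kappa]$ with variance $\beta$, Taylor's theorem shows that the mean of $g_e$ is
$$g_e(0)+\tfrac12\beta g_e''(0)+O(\kappa\beta).$$
Symmetry likewise gives $g_e''(0)=\mathbb E_\theta\partial_e^2D_\pi+O(\kappa)$. Write $\beta_e$ for the variances under $P$. Their sums at $v$ and $v'$ are bounded, so
$$\frac d{d\theta}\mathbb E_\theta D_\pi=\frac12\sum_w(\beta_{v'w}-\beta_{vw})\big(\mathbb E_\theta\partial^2_{vw}D_\pi-\mathbb E_\theta\partial^2_{v'w}D_\pi\big)+O(\kappa).$$

We bound this sum in three parts.

1. At most $r$ of the nodes $w$ lie on $\pi$. Their terms are $O(\kappa)$, because $\beta_e\le\kappa$.
2. For $w\notin\pi$, the edge $v'w$ is disconnected from $v_0$ in the graph formed by this edge and $\pi$. Lemma A.3 gives $\mathbb E_\theta\partial^2_{v'w}D_\pi=O(\kappa)$.
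3. For $w\notin\pi$, we have $\partial^2_{vw}D_\pi=D_{(\pi,w)}$. As $w$ ranges over one type, these expectations are bounded and differ by at most $\Delta_{r+1}$. The coefficients $\beta_{v'w}-\beta_{vw}$ have absolute sum at most two. Their sum is $O(\kappa)$, since it vanishes once the nodes on $\pi$ are included. Each type thus contributes at most $C\Delta_{r+1}+C\kappa$.

Integrating over $\theta$ proves (4). Iterating gives $\Delta_0\le C\kappa$. In other words, any two nodes of the same type have the same mean up to $C\kappa$.

This remains true for nodes in different systems. Indeed, the disjoint union of two $\kappa$-regular systems, with strength zero on all new edges, is $\kappa$-regular, and it leaves all states unchanged.

Now consider the systems with $n$ nodes per type and uniformly random strengths $\pm n^{-1/2}$. They are $\kappa$-regular for all $\kappa\ge1/n$, so their means form Cauchy sequences. The limits $\mu_j$ satisfy the first claim.

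**The variance.** Let $F^{e\to0}$ be $F$ with $a_e=0$. It depends on neither $a_e$ nor $\xi_e$. Conditioning on $a_e$ and integrating $\partial_eF$, Lemma A.4 gives $\mathbb E(F-F^{e\to0})^2\le C\,\mathbb Ea_e^2$. The Efron–Stein and Gaussian Poincaré inequalities yield
$$\operatorname{Var}F\le\sum_e\mathbb E(F-F^{e\to0})^2+\sum_u\mathbb E|\nabla_{z_u^0}F|^2\le C|\mathcal V|.\qquad∎$$

### A.3 Training as a Program

**Proof of Theorem 2.1.** Use one type for each hidden layer, with consecutive layers adjacent. Add an auxiliary type with $n$ nodes that is adjacent to every layer.

Draw independent uniform signs $s_e$. On edges between layers, set $a_e=s_em_e/\sqrt k$ and replace the seed $\xi_e$ by $s_e\xi_e$. By symmetry, the new seed has the same distribution and is independent of $a_e$. Since $w_t$ is odd, the weight (1) equals $a_ew_t(a_e,\xi_e,G)$ in the new variables. On auxiliary edges, set $a_e=s_e/\sqrt n$. The resulting law is $1/k$-regular.

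Each neuron stores its outer weights, if any, and all past values of its forward signals, its backward signals and $\chi$. The gradients $G_{s,uv}$ are then polynomials in the states of $u$ and $v$. Multiplication by $W_t^{(l)}$ or its transpose is therefore one round of (2).

The messages $a_{uv}^2V_vx_v^{(L)}$ deliver the exact output $f_t(x)$ to every auxiliary node. These nodes compute $\chi$ and return it to all neurons through the messages $a_{uv}^2\chi$. All other operations act on single nodes. Training is thus one program, the same for all $n$, $k$ and masks.

The output and the feature statistics are averages of a state coordinate over a layer. So are the weight statistics, after one round with the messages $a_{uv}^2\Phi(w_t)$. Proposition A.1 gives the stated bounds. Applying it to an auxiliary node that computes the loss shows that sparse and dense expected losses differ by $O(1/k)$.

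All constants depend on the program only through polynomial bounds on finitely many derivatives. They are therefore uniform over bounded data and learning rates. ∎

**Proof of Theorem 2.2.** For $\mathrm{ER}(p)$ and for the dense mask, the strengths between layers are symmetric. They have second moment $1/n$ and fourth moment at most $1/(nk)$, where $k=pn$. Replace them one at a time. All intermediate laws are $1/k$-regular.

By Lemma A.4, $\sqrt n\,\partial_eX$ is tame. The chain rule gives $|\mathbb E^{e\to t}\partial_e^4H(X)|\le Cn^{-1/2}$. Since three moments match, Taylor's theorem bounds the cost of one replacement by $Cn^{-1/2}/(nk)$. Summing over the $(L-1)n^2$ edges gives $C\sqrt n/k$. ∎

### A.4 Proof of the Lower Bound

Since $V_0=0$, only $V$ moves in the first step, and
$$f_1(x)=\frac\eta n\sum_i\sin^2(\lambda h_i^{(2)}).$$
Given $b$ and $U=U_0$, the $h_i^{(2)}$ are independent centered Gaussians with variances $Q_i=\sum_jb_{ij}\sin^2U_j$. Note that $\mathbb E\sin^2U_j=\bar Q$.

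Put $Z_i=e^{-2Q_i}$ and $z=e^{-2\bar Q}$, and abbreviate $\langle Y\rangle=\frac1n\sum_i\mathbb EY_i$. Then
$$\mathbb Ef_1(x)=\frac{1-\langle Z^{\lambda^2}\rangle}{1-z^{\lambda^2}}.\tag{5}$$
In the dense network $Q_i\to\bar Q$, so $f_1^\infty(x)=1$.

**Fluctuations of a neuron.** Condition on $b$. Let row $i$ have $k_i$ nonzero entries and sum $r_i$, and set $Y_i=Q_i-\bar Q$. By Cauchy–Schwarz and minimization over $r_i$,
$$\mathbb EY_i^2\ge c\Big((r_i-1)^2+\sum_jb_{ij}^2\Big)\ge\frac c{1+k_i}.$$
The variable $Y_i$ is a constant plus a weighted sum of iid bounded centered variables of positive variance. Hence $\mathbb EY_i^4\le C(\mathbb EY_i^2)^2$, and the Paley–Zygmund inequality gives $\mathbb E\min(1,Y_i^2)\ge c/(1+k_i)$. Averaging over $i$ and $b$ with Jensen's inequality yields
$$\langle\min(1,Y^2)\rangle\ge c/k.\tag{6}$$

**Bias.** Let $\epsilon$ be the larger of the two errors in the theorem. By (5), both $|\langle Z\rangle-z|$ and $|\langle Z^2\rangle-z^2|$ are at most $\epsilon$. Since $(Z_i-z)^2\ge c\min(1,Y_i^2)$, (6) implies
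$$\frac ck\le\langle(Z-z)^2\rangle=\big(\langle Z^2\rangle-z^2\big)-2z\big(\langle Z\rangle-z\big)\le3\epsilon.$$

**Variance.** For $\lambda=1$, the conditional variance of $\sin^2h_i^{(2)}$ is $(1-Z_i^2)^2/8$. Therefore
$$\epsilon^2\ge\operatorname{Var}f_1(x)\ge\frac{\eta^2}{8n}\big(1-\langle Z^2\rangle\big)^2.$$
If $\epsilon\le(1-z^2)/2$, the right side is at least $c/n$. Otherwise $\epsilon\ge c$. In both cases $\epsilon\ge c/\sqrt n$, which proves the first claim.

For a mask of degree $k$, we have $\mathbb EY_i=0$. By (6),
$$\langle Z\rangle-z=z\,\langle e^{-2Y}-1+2Y\rangle\ge c\,\langle\min(1,Y^2)\rangle\ge c/k.$$
Equation (5) with $\lambda=1$ proves the second claim. ∎

### A.5 Proof for Long Training Runs

We use the signed strengths from A.3, and only the edges between layers. For each layer, define the matrices $A=(a_e\xi_e)$ and $B=(a_e^2)$. Call a configuration *good* if, in every layer, $\|A\|_{\mathrm{op}}\le K$ and all row and column sums of $B$ are at most $K$. Then also $\|B\|_{\mathrm{op}}\le K$.

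**Lemma A.5.** *Let $\xi$ be bounded and $k\ge\log n$. For a large enough constant $K$, a configuration drawn from a $1/k$-regular law is good with probability at least $1-Cn^{-4}$.*

*Proof.* Chernoff's bound shows that a given row or column sum exceeds $K$ with probability at most $e^{k(e-1-K)}$.

For the norm, we use Corollary 3.12 of Bandeira & van Handel (2016). It concerns a symmetric $N\times N$ matrix $Y$ whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $\sigma_*$. If the variances in each row sum to at most $\sigma^2$, then
$$\mathbb P(\|Y\|_{\mathrm{op}}\ge3\sigma+t)\le Ne^{-t^2/(C\sigma_*^2)}.$$
Apply this to the symmetric dilation of $A$, with $\sigma\le C$ and $\sigma_*\le C/\sqrt k$. ∎

**Proof of Theorem 2.5.**

*Step 1: Unrolling the run.* Index the pairs of a step and a sample by $\sigma$. Let $\eta_\sigma$ be the step size divided by the batch size, so that $\sum_\sigma\eta_\sigma\le\tau$. A test input has weight zero. Write $\rho\prec\sigma$ if $\rho$ belongs to an earlier step. With $J=\mathbf 1\mathbf 1^\top/n$ and all sums taken over $\rho\prec\sigma$,
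$$\begin{aligned}
h^{(1)}_\sigma&=U_0x_\sigma-\sum\eta_\rho\,(x_\rho^\top x_\sigma)\,\chi_\rho\delta^{(1)}_\rho,\\
h^{(l)}_\sigma&=A^{(l)}x^{(l-1)}_\sigma-\sum\eta_\rho\,\chi_\rho\delta^{(l)}_\rho\odot B^{(l)}\big(x^{(l-1)}_\rho\odot x^{(l-1)}_\sigma\big),\\
g^{(L)}_\sigma&=V_0-\sum\eta_\rho\,\chi_\rho x^{(L)}_\rho,\qquad f_\sigma\mathbf 1=J\big(g^{(L)}_\sigma\odot x^{(L)}_\sigma\big),\\
g^{(l-1)}_\sigma&=A^{(l)\top}\delta^{(l)}_\sigma-\sum\eta_\rho\,\chi_\rho x^{(l-1)}_\rho\odot B^{(l)\top}\big(\delta^{(l)}_\rho\odot\delta^{(l)}_\sigma\big).
\end{aligned}$$
We regard $\chi_\rho$ as a constant vector. The entries of $x^{(l)},\delta^{(l)},\chi,g^{(L)}$ are always bounded by $C$, and so is $f$.

Fix a good configuration $(a,\xi)$. For every edge $e$, choose any $t_e\in[-1,1]$, and let $a^e$ be $a$ with $a_e$ replaced by $t_e$. At $a$ and at all $a^e$, the displayed products involve only vectors with bounded entries. After a cutoff that does not change their values, these products are entrywise functions with bounded derivatives.

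Apart from linear combinations and constant vectors, the run thus uses two operations:

- entrywise functions with bounded derivatives;
- multiplication of a vector with bounded entries by $A$, $B$, their transposes or $J$.

Suppose that a seminorm of the vectors vanishes on constants and satisfies
$$\text{size of the output}\le C+C\cdot(\text{sum of the sizes of the inputs})\tag{7}$$
for both operations. Let $N_\sigma$ be the largest size of a named vector with index $\sigma$. Going through the forward and backward equations in order gives $N_\sigma\le C+C\sum_{\rho\prec\sigma}\eta_\rho N_\rho$. The discrete Gronwall inequality then gives $N_\sigma\le C$, whatever the number of steps.

*Step 2: A norm for the influence of all edges.* For a vector $z$ in the run, define matrices with one row per neuron and one column per edge. Column $e$ of $Z^{[0]}$ is $z(a^e)-z(a)$. For $r\ge1$, column $e$ of $Z^{[r]}$ is $\partial_e^rz(a^e)$.

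Let $\operatorname{col}(Z)$ be the largest Euclidean column norm, and set
$$N(Z)=\operatorname{col}(Z)+n^{-1/2}\|Z\|_{\mathrm{op}}.$$
A classical estimate for entrywise products (Horn & Johnson, 1991, Section 5.5) gives
$$N(Y\odot Z)\le\operatorname{col}(Y)\,N(Z).\tag{8}$$
Indeed, the bound on columns is immediate. For unit vectors $\alpha,\gamma$, Cauchy–Schwarz gives
$$\Big|\sum_{u,e}\alpha_uY_{ue}Z_{ue}\gamma_e\Big|^2\le\Big(\sum_{u,e}\gamma_e^2Y_{ue}^2\Big)\Big(\sum_{u,e}\alpha_u^2Z_{ue}^2\Big)\le\operatorname{col}(Y)^2\,\|Z\|_{\mathrm{op}}^2.$$

Both operations are Lipschitz in the Euclidean norm. Changing one matrix entry adds a bounded amount to one output coordinate. So $\operatorname{col}(Z^{[0]})$ satisfies (7) and is bounded.

*Step 3: Bounding the derivatives.* We show by induction on $r=1,\dots,4$ that $N(Z^{[r]})\le C$. It suffices to verify (7), given the bounds for lower orders.

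Consider first an entrywise function. By the chain rule, $Z^{[r]}$ is a sum of boundedly many terms
$$P\odot Y_1^{[j_1]}\odot\dots\odot Y_m^{[j_m]},\qquad j_i\ge1,\quad\sum_ij_i=r.$$
Here the $Y_i$ belong to the inputs, and column $e$ of $P$ is a derivative of the function evaluated at $a^e$. Comparing with the value at $a$ gives $P=p_0\mathbf 1^\top+P'$. The entries of $p_0$ are bounded, and $\operatorname{col}(P')\le C$ by Step 2. By (8), multiplication by $P$ increases $N$ by at most a constant factor. Terms with $m=1$ are therefore at most $CN(Y_1^{[r]})$. Terms with $m\ge2$ involve only lower orders and are bounded by (8).

Consider next a product $z=\Lambda(a)y$ with one of the listed matrices. Then $Z^{[r]}=\Lambda(a)Y^{[r]}+E$, where $E$ collects the change of the entry $\Lambda_e$ and its derivatives. The matrix $E$ has at most one nonzero entry per column and at most $n$ per row. Its entries are at most $C(1+\operatorname{col}(Y^{[r]}))$, because $y$ has bounded entries and the lower orders are bounded. Its rows are orthogonal, so $N(E)\le C(1+N(Y^{[r]}))$. This verifies (7).

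For $z=f\mathbf 1$, the matrix $Z^{[r]}$ has $n$ equal rows. Since the $t_e$ were arbitrary, every good configuration satisfies
$$\sum_e\ \sup_{|t|\le1}\big|\partial_e^rf\big|_{a_e=t}\big|^2\le C\qquad(r=1,\dots,4).\tag{9}$$

*Step 4: Interpolation.* Mix the ER law $P$ and the dense law $P'$ edge by edge, as in A.2. Then
$$\frac d{d\theta}\mathbb E_\theta f=\mathbb E_\theta\sum_e\int f^{e\to t}\,d(P'_e-P_e)(t).$$
Three moments match, and the fourth moments are at most $1/(nk)$. On good configurations, Taylor's theorem, (9) and Cauchy–Schwarz bound the sum by
$$\frac C{nk}\sum_e\sup_t|\partial_e^4f|\le\frac Ck.$$
On all configurations it is at most $Cn^2$, because $f$ is bounded. Lemma A.5 and integration over $\theta$ prove the bound on the means.

For either law, the Efron–Stein inequality gives
$$\operatorname{Var}f\le\mathbb E\sum_e\int(f^{e\to t}-f^{e\to0})^2\,dP_e(t).$$
By (9) with $r=1$, the sum is at most $C/n$ on good configurations. The others contribute $O(n^{-2})$. ∎

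### A.6 Proof for ReLU Networks

Call a sequence of masks *admissible* if $n\to\infty$ and $k\ge\log n$. Write $|z|_n^2=\frac1n\sum_u|z_u|^2$ for a vector, or a tuple of vectors, on one layer.

Call $z$ *approximable* if for every $\epsilon>0$ there is a program on the system of A.3 with a variable $\tilde z$ such that $\mathbb P(|z-\tilde z|_n>\epsilon)\to0$ along every admissible sequence. The program must not depend on the sequence. Since programs can run in parallel, tuples of approximable vectors are approximable.

By Proposition A.1 and Lemma A.2, the empirical distribution of $\tilde z$ converges in probability in the 2-Wasserstein metric. Its limit is deterministic and independent of the sequence. By completeness of this metric, the same holds for every approximable $z$. Denote the limit by $\nu_z$.

By Lemma A.5, we may restrict attention to good configurations. Four operations preserve approximability.

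**(a) Entrywise functions.** Let $\psi$ have linear growth and be continuous $\nu_z$-almost everywhere. Choose a compactly supported smooth $\tilde\psi$ close to $\psi$ in $L^2(\nu_z)$. Then $|\psi(z)-\tilde\psi(z)|_n$ converges in probability to this small $L^2$ distance. Since $\tilde\psi$ is Lipschitz, we may then replace $z$ by a close enough $\tilde z$. In particular, approximations can be chosen bounded.

**(b) Multiplication by $A$ or $A^\top$.** This is one round of a program, and $\|A\|_{\mathrm{op}}\le K$.

**(c) Learned updates.** Let $y_u=\sum_va_{uv}^2Q(z_u,z_v)z'_v$, where $Q$ is bounded and continuous and $z,z'$ are approximable on the relevant layers. Replacing $z'$ by a bounded program variable $\tilde z'$ costs at most $K\|Q\|_\infty|z'-\tilde z'|_n$. Fix this $\tilde z'$.

Given $\epsilon$, choose a ball that contains $z_u$ for all but $\epsilon n$ nodes, with probability tending to one. Choose a compactly supported smooth $\tilde Q$ with $\|\tilde Q\|_\infty\le\|Q\|_\infty$ that is $\epsilon$-close to $Q$ when both arguments lie in the ball. For a close enough $\tilde z$, we then have $|Q(z_u,z_v)-\tilde Q(\tilde z_u,\tilde z_v)|\le2\epsilon$ unless $u$ or $v$ lies in a set of at most $2\epsilon n$ nodes. By Cauchy–Schwarz and the bounds on $B$, the squared error of this replacement is at most
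$$\frac{K\|\tilde z'\|_\infty^2}n\sum_{u,v}a_{uv}^2\big|Q(z_u,z_v)-\tilde Q(\tilde z_u,\tilde z_v)\big|^2\le C\|\tilde z'\|_\infty^2(\epsilon^2+\epsilon).$$
The resulting expression is one round of a program.

**(d) Inner products.** The scalar $z^\top z'/n$ converges in probability to a constant that is independent of the sequence. Any continuous function of it is thus approximable as a constant vector.

Training consists of these operations. Multiplication by $W_t^{(l)}$ or its transpose combines (b) and (c). The output and $\chi$ come from (d). The activations and the outer weights come from (a).

The only discontinuous step is $\delta=\mathbf 1\{h>0\}\odot g$. If $h$ is approximable, we can compute $\nu_h$ along the dense sequence, where the hypothesis gives $\nu_h(\{0\})=0$. So (a) applies to this step as well. Induction along the run shows that all its vectors are approximable, and (d) proves Theorem 2.6. ∎
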